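\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\1}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{Uncomputability of unassisted quantum rate distortion for blind coding of pure states}
\author{Claude}
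\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that unassisted lossy quantum compression contains the whole problem of quantum channel capacity. For every channel $\cN$ with output dimension $d$, we construct a distortion observable for which the maximally mixed source has optimal rate exactly $\log d-Q(\cN)$ at zero distortion. We then embed these instances into blind compression of a finite ensemble of pure states, with the ordinary average fidelity per letter as the figure of merit. Together with Xiao's recent theorem that the quantum capacity is uncomputable, this shows that, at any fixed rational distortion $0<D<1$, no algorithm approximates the rate distortion function of such ensembles to within any fixed number of qubits, the dimension being part of the input. In particular, no computable single-letter formula gives the unassisted quantum rate distortion function in general. Independently of Xiao's theorem, we prove that compressing two independent ensembles jointly can save arbitrarily many qubits per letter. The special case of entanglement fidelity remains open. For the isotropic qubit source, we determine that function to within $0.071$ qubits at every distortion.
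\end{abstract}

\section{Introduction}

A source of pure quantum states can be stored faithfully in a number of qubits per signal equal to its von Neumann entropy \cite{Sch95,JS94}. Quantum rate distortion theory, begun by Barnum \cite{B00}, asks how many qubits are needed if a fixed average error per signal is acceptable. For classical sources Shannon answered the corresponding question with a finite-dimensional convex program.

Datta, Hsieh, and Wilde \cite{DHW11} obtained an equally simple answer for quantum sources when the sender and the receiver share unlimited entanglement. Without assistance, they obtained a limit over arbitrarily long blocks of an optimized entanglement of purification \cite{THLD02}. Wilde, Datta, Hsieh, and Winter \cite{WDHW13} developed the theory for general distortion observables and for further auxiliary resources. They emphasized the problem of finding a single-letter formula for the unassisted function, and they asked for an approach to it other than channel simulation. Regularized formulas for ensemble sources were later given by Khanian, Kuroiwa, and Leung \cite{KKL22}.

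Recent work points in both directions. With free classical communication, the regularization has been removed for maximally mixed sources under entanglement fidelity \cite{Fang26} and for qubit sources with qubit outputs \cite{Dong26}, extending the work of Devetak and Berger \cite{DB02}. On the other hand, the entanglement of purification is now known to be non-additive \cite{KG26,KN26}. Non-additivity alone does not settle the unassisted problem. The rate distortion function involves a further minimization over channels, and the failure of one candidate formula does not exclude a different one.

Here we exclude every formula that an algorithm could evaluate, already for Schumacher's model of a finite ensemble of pure states judged by average fidelity. The reason is an exact connection with channel coding: the number of qubits that lossy compression saves over lossless compression is a regularized coherent information, and every quantum capacity occurs as such a saving.

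\section{Summary of Results}

In \emph{blind} coding of an ensemble $\cS=\{p_x,\ket{\psi_x}\}$, the sender (Alice) receives the states but not their labels. She sends qubits to the receiver (Bob), who must reproduce the signals with average fidelity at least $1-D$ per letter. Write $R^q_\cS(D)$ for the least achievable rate. Our main result, Theorem~\ref{thm:main}, is that for each rational $0<D<1$ and each constant $c$, no algorithm takes a finite pure-state ensemble with rational data and returns $R^q_\cS(D)$ to within $c$ qubits.

The proof has three steps. First, for every source $\rho$ and every distortion observable, we express $H(\rho)-R^q(D)$ through the coherent information of the map that discards Bob's output and keeps the reference (Theorem~\ref{thm:coding}). Second, we realize the capacity of any given channel exactly in this way (Theorems~\ref{thm:zero} and~\ref{thm:universal}). The distortion observables obtained are artificial, and the third step replaces them by average fidelity on a pure-state ensemble, at any prescribed distortion level (Theorem~\ref{thm:ensemble}). Uncomputability then follows from the uncomputability of quantum capacity, which is proved in a recent preprint of Xiao \cite{Xiao26} and which we use as stated there.

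The three steps do not depend on \cite{Xiao26}, and they transfer other properties of quantum capacity as well. From the superactivation of Smith and Yard \cite{SY08} we deduce that joint compression of two independent ensembles can beat separate compression by arbitrarily many qubits per letter (Theorem~\ref{thm:joint}). From a theorem of Bhalerao \emph{et al.}\ \cite{BLL26} we deduce that no fixed number of terms of the regularized formula of \cite{DHW11} suffices for all distortion observables, even for a maximally mixed qubit and a four-dimensional output (Example~\ref{ex:depol}).

We do not decide whether a single-letter formula exists for the entanglement fidelity criterion of \cite{B00}. For its basic example, the isotropic qubit source studied in \cite{WDHW13}, we give upper and lower bounds that differ by less than $0.071$ qubits (Theorem~\ref{thm:iso}).

Several earlier ideas enter the argument. Horodecki and Piani \cite{HP12} related the entanglement of purification to an optimized coherent information, and Devetak \cite{D06} found a duality between entanglement-assisted channel coding and channel simulation. Atif, Sohail, and Pradhan \cite{ASP23} obtained a coherent information formula for a different compression task, in which a backward channel is prescribed under a global error criterion. Our achievability proof uses covering in the manner of Winter's measurement compression \cite{W04}. The flagged covariant extension of a channel follows Shor \cite{Shor04}, and the telescoping continuity estimate follows Leung and Smith \cite{LS09}.

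Section~\ref{sec:prelim} fixes notation and collects lemmas. Section~\ref{sec:duality} proves the connection with quantum capacity and the bounds for the isotropic qubit. Section~\ref{sec:ensembles} treats pure-state ensembles, and Section~\ref{sec:conclusion} lists open questions.

\section{Notations and Definitions}
\label{sec:prelim}

All systems are finite-dimensional and logarithms are binary. We write $|A|$ for the dimension of $A$, $\pi$ for a maximally mixed state, $\Phi$ for the standard maximally entangled state, and $\psi$ for $\ket{\psi}\bra{\psi}$. A bar over a state denotes complex conjugation. The von Neumann entropy is $H$, and $h_2$ is the binary entropy.

For a state $\omega$ on $R^kB^k$, put
\[
I_c(\omega)\equiv H(R^k)_\omega-H(B^k)_\omega .
\]
Let a channel $\cN$ have output $R$ and Stinespring isometry $V$ with environment $B$. Let $a_k(\cN)$ be the maximum of $I_c(\omega)$ over states supported on the range of $V^{\otimes k}$. The quantum capacity theorem \cite{D05} states that
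\begin{equation}
Q(\cN)=\sup_k\frac{a_k(\cN)}{k}=\lim_{k\to\infty}\frac{a_k(\cN)}{k}.
\label{eq:LSD}
\end{equation}
In particular, $Q(\cN^{\otimes t})=tQ(\cN)$. We call a vector or matrix \emph{rational} if its entries lie in $\mathbb{Q}(i)$.

\begin{theorem}[Xiao {\cite[Theorem 1]{Xiao26}}]
\label{thm:xiao}
No algorithm, given a channel with a rational Choi matrix, always returns a rational number within $1$ of its quantum capacity. The dimensions are part of the input.
\end{theorem}

We use two standard lemmas.

\begin{lemma}[Continuity of conditional entropy \cite{W16}]
\label{lem:afw}
If $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\varepsilon$, then
\[
|H(A|B)_\rho-H(A|B)_\sigma|\le2\varepsilon\log|A|+g(\varepsilon),
\]
where $g(\varepsilon)\equiv(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$ is increasing and concave on $[0,\infty)$.
\end{lemma}

\begin{lemma}[Covering \cite{AW02,Wbook}]
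\label{lem:cover}
Let $\{p_x,\tau^x\}$ be a finite ensemble with average $\tau$, and let $\chi=H(\tau)-\sum_xp_xH(\tau^x)$. For every $\varepsilon>0$ and all large $m$, there is a list of at most $2^{m(\chi+\varepsilon)}$ sequences $x^m$, each with letter frequencies within $\varepsilon$ of $p$, such that the average of $\tau^{x_1}\otimes\cdots\otimes\tau^{x_m}$ over the list is within $\varepsilon$ of $\tau^{\otimes m}$ in trace norm.
\end{lemma}

The next lemma removes the environment of the decoder in our converse proofs.

\begin{lemma}
\label{lem:measure}
Let $\omega$ be a state on $RBE$. Suppose that measuring $E$ in an orthonormal basis gives outcome $x$ with probability $p_x$ and leaves the state $\omega^x$ on $RB$. Then
\[
H(R)_\omega-H(BE)_\omega\le\sum_xp_x\,I_c(\omega^x).
\]
\end{lemma}

\begin{pf}
Purify $\omega$ by a system $J$. The left side equals $-H(J|R)_\omega$. The conditional states on $RBJ$ are pure, so $I_c(\omega^x)=-H(J|R)_{\omega^x}$. Their marginals on $RJ$ average to $\omega_{RJ}$, and conditional entropy is concave.
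\end{pf}

Finally, let $s$ be uniformly distributed over the six Pauli eigenstates of a qubit. Expansion in the Pauli basis gives, for every qubit operator $X$,
\begin{equation}
\EE[s\tr(sX)]=\frac{X+\tr(X)\1}{6},\qquad
\EE[\bar s\otimes s]=\frac{\1+2\Phi}{6}.
\label{eq:design}
\end{equation}

\section{Quantum Rate Distortion and Quantum Capacity}
\label{sec:duality}

We use the framework of \cite{WDHW13}. A source $\rho$ on $A$ has a purification $\psi^\rho_{RA}$, whose marginal on the reference we call $\rho_R$. A distortion observable is an operator $\Delta\ge0$ on $RB$. The distortion of a channel $\cM_{A\to B}$ is
\[
d(\rho,\cM)\equiv\tr[\Delta\,(\id_R\otimes\cM)(\psi^\rho_{RA})],
\]
and $D_{\min}$ is its least value. For a state $\omega$ on $R^kB^k$ we put $\overline d(\omega)\equiv\frac1k\sum_i\tr[\Delta\,\omega_{R_iB_i}]$.

A code of length $n$ consists of channels $\cE_n:A^n\to W$ and $\cD_n:W\to B^n$. Its rate is $\frac1n\log|W|$. Its distortion is $\overline d$ evaluated on the output state of $R^nB^n$. Equivalently, it is $\frac1n\sum_id(\rho,\cF^{(i)})$, where the marginal channel $\cF^{(i)}$ feeds $\rho$ into all other inputs of $\cD_n\circ\cE_n$ and keeps the $i$th output. The function $R^q(D)$ is the infimum of the rates of sequences of codes whose distortion has limit superior at most $D$. It is convex by time sharing. The formula of \cite{DHW11,WDHW13} for it is the limit as $k\to\infty$ of
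\begin{equation}
R_k(D)\equiv\frac1k\min H(B^kE)_\omega ,
\label{eq:Rk}
\end{equation}
where $\omega$ ranges over states on $R^kB^kE$, with $E$ arbitrary, such that $\omega_{R^k}=\rho_R^{\otimes k}$ and $\overline d(\omega)\le D$.

A \emph{test ensemble} of length $k$ is a finite ensemble $\{p_x,\omega^x\}$ of states on $R^kB^k$ with $\sum_xp_x\omega^x_{R^k}=\rho_R^{\otimes k}$. Its distortion is $\sum_xp_x\overline d(\omega^x)$, and its \emph{gain} is $\frac1k\sum_xp_xI_c(\omega^x)$. Let $G(D)$ be the supremum of the gain over test ensembles of all lengths with distortion at most $D$.

\begin{theorem}
\label{thm:coding}
For every source, every distortion observable, and every $D\ge D_{\min}$,
\begin{equation}
R^q(D)=H(\rho)-\lim_{D'\downarrow D}G(D').
\label{eq:coding}
\end{equation}
Moreover, every code of length $n$ and distortion $D_n$ satisfies
\begin{equation}
\log|W|\ge n\,[H(\rho)-G(D_n)].
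\label{eq:oneshot}
\end{equation}
\end{theorem}

\begin{pf}
We begin with achievability. Fix a test ensemble of length $k$ and distortion $D'$, and let $n=km$. Below, $o_\varepsilon(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly for large $m$.

Apply Lemma~\ref{lem:cover} to the states $\omega^x_{R^k}$, for which
\[
\chi=kH(\rho)-\sum_xp_xH(R^k)_{\omega^x}.
\]
Let $\Omega$ be the average of $\omega^{x_1}\otimes\cdots\otimes\omega^{x_m}$ over the resulting list. Then $\|\Omega_{R^n}-\rho_R^{\otimes n}\|_1\le\varepsilon$ and $\overline d(\Omega)\le D'+o_\varepsilon(1)$.

For each sequence in the list, take the conditionally typical subspace of the corresponding product state on $B^n$. Let $W\subseteq B^n$ be the span of these subspaces. It carries weight at least $1-\varepsilon$ under $\Omega$, and
\begin{align*}
\frac1n\log|W|&\le\frac1k\Big[\chi+\sum_xp_xH(B^k)_{\omega^x}\Big]+o_\varepsilon(1)\\
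&=H(\rho)-\frac1k\sum_xp_xI_c(\omega^x)+o_\varepsilon(1).
\end{align*}

By Uhlmann's theorem there is a state $\Omega'$ with $\Omega'_{R^n}=\rho_R^{\otimes n}$ and $\|\Omega'-\Omega\|_1\le2\sqrt\varepsilon$. Since it has this marginal, $\Omega'$ is produced from $(\psi^\rho)^{\otimes n}$ by some channel from $A^n$ to $B^n$. Alice applies that channel and measures whether its output lies in $W$. If it does not, she substitutes a fixed state of $W$. Bob's decoder is the inclusion of $W$ in $B^n$. By gentle measurement, the final state is within $o_\varepsilon(1)$ of $\Omega$, so the distortion is at most $D'+o_\varepsilon(1)$.

When $k$ does not divide $n$, fewer than $k$ letters are left over, and Bob outputs a fixed state for them. Letting $\varepsilon\to0$, optimizing the test ensemble, and letting $D'\downarrow D$ along a diagonal sequence proves ``$\le$'' in \eqref{eq:coding}.

For the converse, extend the decoder to an isometry from $W$ to $B^nE$. The resulting state satisfies $H(B^nE)=H(W)\le\log|W|$ and $H(R^n)=nH(\rho)$. Measuring $E$ in any basis yields a test ensemble of distortion $D_n$. By Lemma~\ref{lem:measure}, its gain is at least $H(\rho)-\frac1n\log|W|$. This is \eqref{eq:oneshot}. Since $G$ is non-decreasing, ``$\ge$'' in \eqref{eq:coding} follows.
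\end{pf}

The individual states $\omega^x$ need not have the marginal of the source. With enough symmetry, the marginal constraint disappears altogether. Call $\Delta$ \emph{symmetric} if it commutes with a finite family of product unitaries $U_\gamma\otimes U'_\gamma$ on $RB$ such that the average of $U_\gamma\tau U_\gamma^\dagger$ over $\gamma$ is $\pi$ for every state $\tau$.

\begin{corollary}
\label{cor:sym}
If $\rho=\pi$ and $\Delta$ is symmetric, then
\begin{equation}
G(D)=\sup_k\frac1k\max\big\{I_c(\omega_{R^kB^k}):\overline d(\omega)\le D\big\}.
\label{eq:sym}
\end{equation}
\end{corollary}

\begin{pf}
Call the right side $C(D)$. Given $\omega$, conjugate each letter by an independent, uniformly random $U_\gamma\otimes U'_\gamma$. This gives a test ensemble whose members all have the same $I_c$ and $\overline d$ as $\omega$. Hence $G\ge C$.

Tensor products of states show that $C$ satisfies the concavity inequality for rational weights. Since $C$ is non-decreasing, the inequality extends to real weights by approximating the weight of the smaller distortion from above. The gain of a test ensemble with distortion at most $D$ is therefore at most $\sum_xp_xC(\overline d(\omega^x))\le C(D)$.
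\end{pf}

The right side of \eqref{eq:sym} is the regularized coherent information of the channel $\tr_B$ under the input cost $\Delta$. The reference of the compression problem is the receiver of this channel, and Bob is its environment.

\subsection{Every Quantum Capacity is a Compression Saving}

For a nonzero projector $\Pi$ on $RB$, let $\cN_\Pi$ be the restriction of $\tr_B$ to states on the range of $\Pi$. Define
\begin{equation}
\varphi(D)\equiv2\sqrt{2D}\,\log(|R||B|)+2g(\sqrt{2D}).
\label{eq:phi}
\end{equation}
This function is continuous, increasing, and concave, with $\varphi(0)=0$.

\begin{theorem}
\label{thm:zero}
Let $\rho=\pi$, and suppose that $\Delta=\1-\Pi$ is symmetric. Then
\begin{equation}
R^q(0)=\log|R|-Q(\cN_\Pi).
\label{eq:zero}
\end{equation}
Every code of length $n$ and distortion $D_n$ satisfies
\begin{equation}
\log|W|\ge n\,[R^q(0)-\varphi(D_n)].
\label{eq:robust}
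\end{equation}
\end{theorem}

\begin{pf}
A state on $R^kB^k$ has zero distortion exactly when it is supported on the range of $\Pi^{\otimes k}$. Thus $G(0)=Q(\cN_\Pi)$ by \eqref{eq:LSD} and \eqref{eq:sym}. By Theorem~\ref{thm:coding}, both claims follow once we show
\begin{equation}
G(D)\le Q(\cN_\Pi)+\varphi(D).
\label{eq:Gcont}
\end{equation}

Let $\omega$ be a state on $R^kB^k$, and put $d_i=\tr[\Delta\,\omega_{R_iB_i}]$. Fix a state $\xi$ on the range of $\Pi$, and consider the channel
\[
X\mapsto\Pi X\Pi+\tr[\Delta X]\,\xi .
\]
Let $\omega^{(i)}$ result from applying it to each of the first $i$ letters of $\omega$. Applied to letter $i$ of a purification of $\omega^{(i-1)}$, the channel gives a state whose overlap with that purification is at least $(1-d_i)^2$. Consequently,
\[
\tfrac12\|\omega^{(i)}-\omega^{(i-1)}\|_1\le\sqrt{2d_i}.
\]
These two states have the same marginal on the letters other than $i$. So the change in $H(R^k)$ equals the change in the entropy of $R_i$ conditioned on the other $R_j$, and likewise for $B$. Lemma~\ref{lem:afw} gives
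\[
|I_c(\omega^{(i)})-I_c(\omega^{(i-1)})|\le\varphi(d_i).
\]
The last state $\omega^{(k)}$ is supported on the range of $\Pi^{\otimes k}$, so $I_c(\omega^{(k)})\le kQ(\cN_\Pi)$. Summing over $i$ and using the concavity of $\varphi$ proves \eqref{eq:Gcont}.
\end{pf}

Now let $\cN$ be any channel with output $R$, and let $V$ be a Stinespring isometry for it with environment $E$. Let $\gamma\mapsto U_\gamma$ be an irreducible projective unitary representation of a finite group on $R$, such as the Weyl operators. Let $F$ have a basis indexed by the group, put $B=EF$, and define
\begin{equation}
\Pi_\cN\equiv\sum_\gamma(U_\gamma\otimes\1_E)VV^\dagger(U_\gamma^\dagger\otimes\1_E)\otimes\ket\gamma\bra\gamma_F .
\label{eq:PiN}
\end{equation}

\begin{theorem}
\label{thm:universal}
For every channel $\cN$, the observable $\1-\Pi_\cN$ is symmetric. With this observable, the maximally mixed source has
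\[
R^q(0)=\log|R|-Q(\cN).
\]
\end{theorem}

\begin{pf}
The projector $\Pi_\cN$ commutes with the unitary that applies $U_\beta$ to $R$ and $\ket\gamma\mapsto\ket{\beta\gamma}$ to $F$. Symmetry follows from Schur's lemma. By Theorem~\ref{thm:zero} and \eqref{eq:LSD}, it remains to show that $a_k(\cN_{\Pi_\cN})=a_k(\cN)$ for all $k$.

Setting every flag $F_i$ to the identity element gives ``$\ge$''. Conversely, let $\omega$ be supported on the range of $\Pi_\cN^{\otimes k}$, and measure $F^k$ in its standard basis. Up to a unitary on $R^k$, each conditional state on $R^kE^k$ is supported on the range of $V^{\otimes k}$. It therefore has $H(R^k)-H(E^k)\le a_k(\cN)$. Lemma~\ref{lem:measure} now gives $H(R^k)_\omega-H(E^kF^k)_\omega\le a_k(\cN)$.
\end{pf}

\begin{remark}
\label{rem:product}
With the product representation, $\Pi_{\cN_1\otimes\cN_2}=\Pi_{\cN_1}\otimes\Pi_{\cN_2}$. Smith and Yard \cite{SY08} found channels with $Q(\cN_1)=Q(\cN_2)=0<Q(\cN_1\otimes\cN_2)$. Neither of the corresponding sources can be compressed below its entropy at zero distortion, but the pair can.
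\end{remark}

\begin{example}
\label{ex:depol}
{\rm Let $\cP_p$ be the qubit depolarizing channel. Its isometry is $V=\sum_{j=0}^3\sqrt{q_j}\,\sigma_j\otimes\ket j_B$, with $q=(1-p,\frac p3,\frac p3,\frac p3)$. The observable $\Delta_p=\1-VV^\dagger$ is symmetric without any flag, because it commutes with $\sigma_j\otimes S_j$ for suitable diagonal sign matrices $S_j$. For the maximally mixed qubit, Theorem~\ref{thm:zero} gives
\[
R^q(0)=1-Q(\cP_p).
\]
By \cite[Theorem 3]{BLL26}, for every $N$ there is a $p$ with $Q(\cP_p)>0$ and $a_k(\cP_p)=0$ for all $k\le N$. Lemma~\ref{lem:measure} gives $R_k(0)\ge1-a_k(\cP_p)/k$. So for this $p$ the first $N$ terms \eqref{eq:Rk} show no compression at all, although $R^q(0)<1$.}
\end{example}

\subsection{Bounds for an Isotropic Qubit Source}

We turn to entanglement fidelity for a maximally mixed qubit, that is, $\rho=\pi$ and $\Delta=\1-\Phi$.

\begin{theorem}
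\label{thm:iso}
For this source and distortion observable,
\[
R^q(D)\ge\begin{cases}
1-D\log3,&0\le D\le\frac12,\\
2-h_2(D)-D\log3,&\frac12\le D\le\frac34.
\end{cases}
\]
For all $0\le p\le q\le1$,
\begin{equation}
R^q\Big(1-\tfrac12\big(\sqrt{1-q}+\sqrt p\,\big)^2\Big)\le1-h_2(q)+h_2(p).
\label{eq:AD}
\end{equation}
The lower convex envelope of \eqref{eq:AD} exceeds the lower bound by less than $0.071$ on $[0,\frac34]$, and $R^q(D)=0$ for $D\ge\frac34$.
\end{theorem}

\begin{pf}
The observable commutes with $\bar\sigma_j\otimes\sigma_j$, so it is symmetric. To obtain \eqref{eq:AD}, use Theorem~\ref{thm:coding} and Corollary~\ref{cor:sym} with $k=1$ and
\begin{align*}
\omega_{RB}&=\ket\zeta\bra\zeta+(q-p)\ket{10}\bra{10},\\
\ket\zeta&=\sqrt{1-q}\,\ket{00}+\sqrt p\,\ket{11}.
\end{align*}

The converse adapts the dimension-counting argument from lossless coding \cite{JS94}. For $0\le t\le\frac13$ and a Pauli eigenstate $s$, let $\tau_s=3t\,s+(1-3t)\pi$, which is a state. By \eqref{eq:design},
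\[
M_t\equiv4\,\EE[\bar\tau_s\otimes s]=(1+3t)\Phi+(1-t)(\1-\Phi).
\]
Let $\omega$ be the output state of a code with distortion $D_n$. Let $v=s_1\otimes\cdots\otimes s_n$ have independent uniform factors, and put $\tau_v=\bigotimes_i\tau_{s_i}$. Since $\cE_n(\tau_v)\le\1_W$ and $\EE[v]=2^{-n}\1$,
\begin{align*}
\tr[\omega M_t^{\otimes n}]&=2^n\,\EE\tr[v\,\cD_n(\cE_n(\tau_v))]\\
&\le\tr\cD_n(\1_W)=|W|.
\end{align*}
Concavity of the logarithm then gives
\[
\tfrac1n\log|W|\ge(1-D_n)\log(1+3t)+D_n\log(1-t).
\]
Choosing $t=\min\{\frac13,1-\frac43D\}$ proves the lower bound.

For the numerical claim, take $(q,p)=(\frac12,\frac12)$, $(0.36,0.0081)$, and $(\frac12,0)$ in \eqref{eq:AD}. These give $R^q(0)\le1$, $R^q(0.60395)\le0.1253$, and $R^q(\frac34)=0$. The convex envelope is therefore at most $1-1.448D$ on $[0,0.6]$, and at most $0.875(\frac34-D)$ on $[0.6,\frac34]$. On $[0,\frac12]$ the gap is at most $\frac12(\log3-1.448)<0.069$. For larger $D$ we use
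\[
h_2(D)+D(\log3-\lambda)\le\log(1+3\cdot2^{-\lambda}).
\]
With $\lambda=1.448$ this bounds the gap by $0.0702$ on $[\frac12,0.6]$. With $\lambda=0.875$ it bounds the gap by $0.055$ on $[0.6,\frac34]$.
\end{pf}

For example, $0.524\le R^q(0.3)\le0.566$. At this distortion, the entanglement-assisted and classically-assisted lower bounds in \cite{WDHW13} are about $0.322$ and $0.250$.

\section{Quantum Rate Distortion for Pure-State Ensembles}
\label{sec:ensembles}

Let $\cS=\{p_x,\ket{\psi_x}\}$ be a finite ensemble on $A$ with average state $\rho$. The output system is a copy of $A$, and a blind code has distortion
\begin{equation}
1-\frac1n\sum_{i=1}^n\sum_xp_x\bra{\psi_x}\cF^{(i)}(\psi_x)\ket{\psi_x}.
\label{eq:avfid}
\end{equation}
This is a special case of the framework of Section~\ref{sec:duality}. Indeed, let $\{T_x\}$ be a measurement on $R$ that prepares the ensemble from $\psi^\rho_{RA}$. Then \eqref{eq:avfid} is the distortion for the observable $\sum_xT_x\otimes(\1-\psi_x)$.

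Criterion \eqref{eq:avfid} always rewards Bob for reproducing the state that Alice received, whereas \eqref{eq:PiN} asks him for something quite different. We bridge the two in two stages. We first express the distortion through pairs of pure states $(u,w)$, where Alice receives $u$ and Bob is asked for $w$. We then superpose $u$ and $w$ in a single signal. The component $u$ has almost all of the weight, so it is what Alice sees. It also carries a long random label that she cannot afford to send, so only the small component $w$ is worth reproducing.

\subsection{From Distortion Observables to Average Fidelity}

In this subsection $A_0$ and its reference $R$ consist of $\ell\ge1$ qubits, and $B_0$ consists of $\ell'\ge1$ qubits. We fix a nonzero projector $\Pi$ on $RB_0$ such that $\Delta=\1-\Pi$ is symmetric. We write $r_0\in[0,\ell]$ for the value \eqref{eq:zero}, and $\varphi$ for the function \eqref{eq:phi} of these systems. The distortion $d(\pi,\cM)$ refers to this $\Delta$.

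\begin{lemma}
\label{lem:pairs}
There are constants $b,\kappa\in(0,1]$ and a distribution $P(u,w)$ on pairs of pure states, $u$ on $A_0$ and $w$ on $B_0$, each a product of Pauli eigenstates, such that $\EE_P[u]=\pi$ and
\begin{equation}
\EE_P\bra w\cM(u)\ket w=\kappa\,[1-b\,d(\pi,\cM)]
\label{eq:pairs}
\end{equation}
for every channel $\cM_{A_0\to B_0}$. If $\Pi$ is rational, then $b$, $\kappa$, and $P$ are rational and can be computed from $\Pi$.
\end{lemma}

\begin{pf}
Put $\nu=\ell+\ell'$. For a product $s=s_1\otimes\cdots\otimes s_\nu$ of Pauli eigenstates on $RB_0$, let $\hat s=\bigotimes_j(6s_j-2\cdot\1)$. Then $\tr\hat s=2^\nu$ and $\|\hat s\|_1=6^\nu$. By \eqref{eq:design}, every operator $X$ on $RB_0$ satisfies
\[
X=6^{-\nu}\sum_s\tr[\hat sX]\,s .
\]
Set $b=3^{-\nu}$ and $Z=\tr[\1-b\Delta]$, and define
\[
P(s)\equiv6^{-\nu}\tr[\hat s(\1-b\Delta)]/Z .
\]
These weights are non-negative because $b\,|\tr[\hat s\Delta]|\le2^\nu$. They satisfy $\sum_sP(s)\,s=(\1-b\Delta)/Z$, so they sum to one.

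Write $s=\bar u\otimes w$. Symmetry makes $\tr_{B_0}\Delta$ a multiple of the identity, which gives $\EE_P[u]=\pi$. Finally,
\[
\bra w\cM(u)\ket w=2^\ell\tr[(\bar u\otimes w)(\id\otimes\cM)(\Phi)].
\]
Averaging gives \eqref{eq:pairs} with $\kappa=2^\ell/Z$, and $Z\ge2^\nu(1-b)\ge2^\ell$.
\end{pf}

\begin{theorem}
\label{thm:ensemble}
For $\Pi$ as above and every $0<D<1$, there are a finite pure-state ensemble $\cS$ and a number $\eta\in[D,1]$ such that
\begin{equation}
|R^q_\cS(D)-\eta\,r_0|\le1 .
\label{eq:ensemble}
\end{equation}
If $\Pi$ and $D$ are rational, then $\eta$ and the probabilities and vectors of $\cS$ are rational and can be computed from $\Pi$ and $D$.
\end{theorem}

\begin{pf}
Take $b$, $\kappa$, and $P$ from Lemma~\ref{lem:pairs}. Choose $\delta=(2j/(j^2+1))^2$, with the integer $j$ so large that
\begin{equation}
\delta\le1-D,\qquad\delta\ell\le\tfrac12,\qquad\varphi\Big(\frac{4\delta}{\kappa b}\Big)<\tfrac12 .
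\label{eq:delta}
\end{equation}
Then choose an integer $M\ge2$ with
\begin{equation}
\frac{\ell+1}{D\log M}\le\frac{\delta^4}{9}.
\label{eq:M}
\end{equation}
Define
\begin{equation}
\eta\equiv\frac{D}{1-\delta(1-\delta)\kappa},\qquad\theta\equiv\eta(1-\delta).
\label{eq:eta}
\end{equation}
The first condition in \eqref{eq:delta} ensures $D\le\eta\le1$.

The signal space is
\[
A=(A_0\otimes Y)\oplus B_0\oplus\mathbb C\ket\perp,\qquad|Y|=M .
\]
Draw $(u,w)$ from $P$. Independently, draw a uniform $y\in\{1,\dots,M\}$ and a uniform sign. With probability $1-\eta$ the source ignores these choices and emits $\ket\perp$. Otherwise it emits
\begin{equation}
\ket\psi=\sqrt{1-\delta}\,\ket u\ket y\pm\sqrt\delta\,\ket w .
\label{eq:signal}
\end{equation}
Below, $\EE$ denotes the average over $u$, $w$, $y$, and the sign, unless stated otherwise. The sign removes the cross terms from the average state, so
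\begin{equation}
\rho=\theta\,\pi_{A_0}\otimes\pi_Y+(1-\theta)\rho'
\label{eq:rho}
\end{equation}
for a state $\rho'$ on the last two summands.

Both square roots in \eqref{eq:signal} are rational. Each Pauli eigenstate has a rational unit vector, because $|(1+i)/2|=1/\sqrt2$. Suitable $j$ and $M$ can be found by a finite search. This proves the last sentence of the theorem.

\emph{Achievability.} Alice measures whether each letter lies in $A_0\otimes Y$ and sends the outcomes, using one qubit per letter. The outcome is positive with probability $\theta$. Given the positions of the positive outcomes, the pairs $(u,w)$ there are independent with law $P$, and Alice holds $u\otimes y$ at each of them. She discards $Y$. To these $\theta n+o(n)$ systems she applies a code for $(\pi,\Delta)$ with rate $r_0+o(1)$ and distortion $o(1)$. Atypical numbers of positive outcomes have vanishing probability, and in that event she sends a fixed message.

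Bob places the decoded systems in the summand $B_0$, and he outputs $\ket\perp$ at all other positions. By \eqref{eq:pairs} and $\EE_P[u]=\pi$, the decoded positions have average fidelity $\delta\kappa-o(1)$ with their signals. The signals $\ket\perp$ are reproduced perfectly. The overall fidelity is thus at least
\[
1-\eta+\theta\delta\kappa-o(1)=1-D-o(1),
\]
by \eqref{eq:eta}. Hence $R^q_\cS(D)\le1+\theta r_0\le1+\eta r_0$.

\emph{Converse.} Consider any code for $\cS$ of length $n$, rate $r$, and distortion at most $D+\eta\delta^2$. We show that $r\ge\eta r_0-1$. Since $r_0\le\ell$, we may assume $r\le\ell$.

Let $\Lambda=\frac1n\sum_i\cF^{(i)}$. The signal $\ket\perp$ contributes at most $1-\eta$ to the fidelity, so \eqref{eq:avfid} and \eqref{eq:eta} give
\begin{equation}
\EE\bra\psi\Lambda(\psi)\ket\psi\ge\delta(1-\delta)\kappa-\delta^2 .
\label{eq:lower}
\end{equation}
We bound the left side from above in terms of
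\[
f_1\equiv\EE\bra{u,y}\Lambda(\psi)\ket{u,y},\qquad
f_2\equiv\EE\bra w\Lambda(\psi)\ket w .
\]
The map $v\mapsto(\EE\bra v\Lambda(\psi)\ket v)^{1/2}$ is a seminorm on random vectors. Since $f_1,f_2\le1$, the triangle inequality gives
\begin{equation}
\EE\bra\psi\Lambda(\psi)\ket\psi\le\big(\sqrt{f_1}+\sqrt{\delta f_2}\big)^2\le\delta f_2+3\sqrt{f_1}.
\label{eq:triangle}
\end{equation}

To bound $f_1$, measure each output with the projectors $\1_{A_0}\otimes\ket y\bra y$, completed by a failure outcome, and call the results $\hat y_i$. The labels $y_i$ are independent and uniform, and the guesses depend on them only through $W$. Therefore
\begin{align*}
nr&\ge I(y^n;\hat y^n)\ge\sum_iI(y_i;\hat y_i)\\
&\ge\sum_i\big(\Pr[\hat y_i=y_i]\log M-1\big)\\
&\ge n(\eta f_1\log M-1).
\end{align*}
The first inequality is the Holevo bound, the second uses independence, and the third is Fano's inequality. The last holds because $u\otimes y\le\1_{A_0}\otimes y$. With $r\le\ell$, $\eta\ge D$, and \eqref{eq:M}, we obtain
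\begin{equation}
3\sqrt{f_1}\le\delta^2 .
\label{eq:f1}
\end{equation}

To bound $f_2$, let $\cC_{A\to B_0}$ be the channel that measures whether its input lies in $B_0$ and substitutes a fixed state if it does not. Define the channel
\[
\cM_{A_0\to B_0}(X)\equiv\cC(\Lambda(X\otimes\pi_Y)).
\]
For fixed $(u,w)$, the average of $\psi$ over $y$ and the sign is $(1-\delta)\,u\otimes\pi_Y+\delta w$. Applying $\cC$ cannot decrease the overlap with $w$. So Lemma~\ref{lem:pairs} gives
\begin{equation}
f_2\le\kappa\,[1-b\,d(\pi,\cM)]+\delta .
\label{eq:f2}
\end{equation}
Combining \eqref{eq:lower}--\eqref{eq:f2} yields $\delta\kappa b\,d(\pi,\cM)\le(\kappa+3)\delta^2$, and hence
\begin{equation}
d(\pi,\cM)\le\frac{4\delta}{\kappa b}.
\label{eq:small}
\end{equation}

It remains to turn \eqref{eq:small} into a bound on the rate. Each nonempty set $I\subseteq\{1,\dots,n\}$ defines a code of length $|I|$ for $(\pi,\Delta)$, with the same system $W$. Its encoder places its inputs at the positions in $I$, each with $\pi_Y$ appended, fills the other positions with $\rho'$, and applies $\cE_n$. Its decoder applies $\cD_n$, keeps the positions in $I$, and applies $\cC$ to each. Let $D_I$ be its distortion, and put $D_\emptyset=0$. By \eqref{eq:robust},
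\begin{equation}
nr\ge|I|\,[r_0-\varphi(D_I)].
\label{eq:subset}
\end{equation}

Now include each position in $I$ independently with probability $\theta$. Conditioned on $i\in I$, the inputs at the other positions have average state $\rho^{\otimes(n-1)}$, by \eqref{eq:rho}. The marginal channel at position $i$ therefore averages to $X\mapsto\cC(\cF^{(i)}(X\otimes\pi_Y))$. It follows that
\[
\EE_I|I|=n\theta,\qquad\EE_I\big[|I|D_I\big]=n\theta\,d(\pi,\cM).
\]
Average \eqref{eq:subset} over $I$, applying Jensen's inequality to $\varphi$ with weights proportional to $|I|\Pr[I]$. This gives
\[
r\ge\theta\,[r_0-\varphi(d(\pi,\cM))]\ge\eta r_0-\delta\ell-\tfrac12\ge\eta r_0-1,
\]
where we used \eqref{eq:small} and \eqref{eq:delta}.
\end{pf}

\subsection{Uncomputability}

\begin{theorem}
\label{thm:main}
Fix a rational $0<D<1$ and a constant $c>0$. No algorithm, given a finite ensemble $\cS$ of pure states with rational probabilities and rational vectors, always returns a rational number within $c$ of the unassisted blind rate distortion function $R^q_\cS(D)$. The dimension is part of the input.
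\end{theorem}

\begin{pf}
Suppose that such an algorithm exists, and fix an integer $t\ge(c+1)/D$. Let $\cN$ be a channel with a rational Choi matrix.

We first compute a rational Stinespring isometry for $\cN^{\otimes t}$. Gaussian elimination writes its Choi matrix as $\sum_j\lambda_jv_jv_j^\dagger$, with rational vectors $v_j$ and rational numbers $\lambda_j\ge0$. Each $\lambda_j$ is a sum of four rational squares, and this gives rational Kraus operators.

Enlarge the output and the environment so that both consist of qubits, with $\ell\ge1$ output qubits. This does not change the capacity. Take the $U_\gamma$ in \eqref{eq:PiN} to be the Pauli strings. Then $\Pi=\Pi_{\cN^{\otimes t}}$ is rational, and Theorem~\ref{thm:universal} gives $r_0=\ell-tQ(\cN)$.

Compute $\cS$ and $\eta$ by Theorem~\ref{thm:ensemble}, and let $\hat r$ be the output of the algorithm on $\cS$. By \eqref{eq:ensemble},
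\[
\Big|\frac{\ell-\hat r/\eta}{t}-Q(\cN)\Big|\le\frac{c+1}{t\eta}\le1 .
\]
This contradicts Theorem~\ref{thm:xiao}.
\end{pf}

The theorem rules out every expression for $R^q_\cS(D)$ that can be evaluated algorithmically, even one that is only correct up to an additive constant. It does not rule out formulas containing an optimization over auxiliary systems of unbounded dimension, but no such formula could be evaluated in general.

\begin{remark}
The same conclusion holds if Alice and Bob may use ebits at any fixed finite rate $e$ and forward classical bits at any fixed finite rate $e'$. Qubits can replace these resources, so the optimal rate changes by at most $e+e'$, which can be absorbed into $c$. With unlimited entanglement the rate is given by the convex program of \cite{DHW11}.
\end{remark}

\subsection{Joint Compression of Independent Ensembles}

For independent classical sources with separate distortion constraints, separate compression is optimal. The same holds for lossless Schumacher compression. It fails for lossy blind compression of pure states.

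\begin{theorem}
\label{thm:joint}
For every $0<D<1$ and $c>0$, there are finite pure-state ensembles $\cS_1$ and $\cS_2$ with the following property. The two independent sources can be compressed jointly and blindly, with distortion at most $D$ for each, at a rate below
\[
R^q_{\cS_1}(D)+R^q_{\cS_2}(D)-c .
\]
\end{theorem}

\begin{pf}
Take channels with $Q(\cN_1)=Q(\cN_2)=0$ and $Q_{12}\equiv Q(\cN_1\otimes\cN_2)>0$ \cite{SY08}. For $j=1,2$, enlarge the output and environment of $\cN_j^{\otimes t}$ to registers of qubits, with $\ell_j$ output qubits, and let $\Pi_j$ be its projector \eqref{eq:PiN} for the Pauli strings. Let $\cS_j$, $\eta_j$, and $\theta_j$ come from the proof of Theorem~\ref{thm:ensemble}. Then $r_0=\ell_j$ for source $j$, so
\[
R^q_{\cS_j}(D)\ge\eta_j\ell_j-1 .
\]
Also $\theta_j\ge D/2$, by \eqref{eq:delta}.

For the joint code, Alice measures both sources as in the achievability part of Theorem~\ref{thm:ensemble} and sends the outcomes. She forms $Dn/2-o(n)$ pairs, each consisting of one positive position from each source. By Theorem~\ref{thm:universal} and Remark~\ref{rem:product}, she can compress the pairs at rate $\ell_1+\ell_2-tQ_{12}$ with vanishing distortion for $\1-\Pi_1\otimes\Pi_2$. This observable dominates both $(\1-\Pi_1)\otimes\1$ and $\1\otimes(\1-\Pi_2)$. She compresses the remaining positive positions separately, at rates $\ell_1$ and $\ell_2$.

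As before, each source is reproduced with distortion at most $D+o(1)$. The total rate is at most
\[
2+\theta_1\ell_1+\theta_2\ell_2-\tfrac12DtQ_{12}.
\]
Since $\theta_j\le\eta_j$, the saving is at least $\frac12DtQ_{12}-4$. This exceeds $c$ for large $t$.
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

The saving achieved by unassisted lossy quantum compression is a regularized coherent information, and every quantum capacity is such a saving. Up to a known scale factor and an error of one qubit, this remains true for blind coding of pure states under average fidelity, at any fixed distortion strictly between zero and one. With Xiao's theorem, it answers the general question of a computable single-letter formula in the negative.

Two natural cases lie outside our reduction. The first is entanglement fidelity, where the problem depends only on the spectrum of the source. We conjecture that the convex envelope of \eqref{eq:AD} is the exact function for the isotropic qubit, but we have proved this only up to the gap in Theorem~\ref{thm:iso}. The second is visible coding, where Alice knows the labels of the signals. Our converse uses the linearity of her encoding in the signal state, and so it does not apply there. It would also be interesting to know whether uncomputability persists for sources of bounded dimension, since the dimensions in our construction grow with the channel being encoded.

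\begin{thebibliography}{99}

\bibitem{Sch95} B.~Schumacher, ``Quantum coding,'' \emph{Phys. Rev. A}, vol.~51, p.~2738, 1995.

\bibitem{JS94} R.~Jozsa and B.~Schumacher, ``A new proof of the quantum noiseless coding theorem,'' \emph{J. Mod. Opt.}, vol.~41, p.~2343, 1994.

\bibitem{B00} H.~Barnum, ``Quantum rate-distortion coding,'' \emph{Phys. Rev. A}, vol.~62, 042309, 2000.

\bibitem{DHW11} N.~Datta, M.-H. Hsieh, and M.~M. Wilde, ``Quantum rate distortion, reverse Shannon theorems, and source-channel separation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, p.~615, 2013, arXiv:1108.4940.

\bibitem{THLD02} B.~M. Terhal, M.~Horodecki, D.~W. Leung, and D.~P. DiVincenzo, ``The entanglement of purification,'' \emph{J. Math. Phys.}, vol.~43, p.~4286, 2002.

\bibitem{WDHW13} M.~M. Wilde, N.~Datta, M.-H. Hsieh, and A.~Winter, ``Quantum rate distortion coding with auxiliary resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, p.~6755, 2013, arXiv:1212.5316.

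\bibitem{KKL22} Z.~Baghali Khanian, K.~Kuroiwa, and D.~Leung, ``Rate-distortion theory for mixed states,'' arXiv:2208.11698, 2022.

\bibitem{Fang26} K.~Fang, ``Entanglement cost of quantum depolarization,'' arXiv:2610.00187, 2026.

\bibitem{Dong26} D.-D. Dong, X.-K. Song, L.~Ye, G.~Adesso, and D.~Wang, ``Entanglement cost of an arbitrary state of two qubits,'' arXiv:2611.40180, 2026.

\bibitem{DB02} I.~Devetak and T.~Berger, ``Quantum rate-distortion theory for memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, p.~1580, 2002.

\bibitem{KG26} A.~Krohn-Grimberghe, ``The entanglement of purification is not additive,'' arXiv:2609.29539, 2026.

\bibitem{KN26} Z.~Baghali Khanian and A.-R. Negari, ``Entanglement of purification for Werner states: canonical purification and nonadditivity,'' arXiv:2610.03630, 2026.

\bibitem{Xiao26} M.~Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998, 2026.

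\bibitem{SY08} G.~Smith and J.~Yard, ``Quantum communication with zero-capacity channels,'' \emph{Science}, vol.~321, p.~1812, 2008.

\bibitem{BLL26} S.~Bhalerao, L.~Lami, F.~Leditzky, D.~Leung, F.~A. Mele, G.~Smith, and M.~Tomamichel, ``Single-letter quantum capacity of low-noise channels,'' arXiv:2612.22841, 2026.

\bibitem{HP12} M.~Horodecki and M.~Piani, ``On quantum advantage in dense coding,'' \emph{J. Phys. A}, vol.~45, 105306, 2012.

\bibitem{D06} I.~Devetak, ``Triangle of dualities between quantum communication protocols,'' \emph{Phys. Rev. Lett.}, vol.~97, 140503, 2006.

\bibitem{ASP23} T.~A. Atif, M.~A. Sohail, and S.~S. Pradhan, ``Lossy quantum source coding with a global error criterion based on a posterior reference map,'' arXiv:2302.00625, 2023.

\bibitem{W04} A.~Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol.~244, p.~157, 2004.

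\bibitem{Shor04} P.~W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.}, vol.~246, p.~453, 2004.

\bibitem{LS09} D.~Leung and G.~Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol.~292, p.~201, 2009.

\bibitem{D05} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, p.~44, 2005.

\bibitem{W16} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, p.~291, 2016.

\bibitem{AW02} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, p.~569, 2002.

\bibitem{Wbook} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017, Chs.~15 and~17.

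\end{thebibliography}

\end{document}
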